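# The trade-off that remains: Exact limits on bias and variance for every learning algorithm in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enlarging a model can lower its bias and its variance together, which has raised doubts about whether a bias-variance trade-off exists at all. Calculations for particular models cannot settle this question. Here we determine the smallest bias that *any* learning algorithm can achieve at a given variance. The data come from a nonlinear single-neuron teacher with Gaussian inputs and independent weights of general distribution, and the sample size is proportional to the dimension. We prove that the optimal frontier converges to an explicit curve, determined by the Hermite coefficients of the teacher and the spectrum of a one-dimensional operator. The curve gives a sharp high-dimensional Cramér–Rao bound in which unlearnable signal acts as noise. For a ReLU teacher, the optimal squared bias falls only as $(\ln V)^{-3/2}$ with the variance $V$. Two-layer networks with zero training error approach every point of the frontier. Finally, for nonlinear teachers with Gauss–Bernoulli or uniform weights, no network of bounded first-layer width reaches any interior point of the frontier except the Bayes-optimal one, although the teacher has one neuron.

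## I. INTRODUCTION

The test error of a supervised learner is the sum of squared bias, variance, and noise. The classical view holds that the first two compete, so that suppressing one inflates the other [1]. Over-parameterized networks seem to escape this competition. Their test error can keep falling after the training error has reached zero [2], and measurements show bias and variance decreasing together with width [3,4].

Rocks and Mehta [5] explained this behavior for linear regression and random features, using the classical definitions of bias and variance. They found that both quantities can decrease beyond the interpolation threshold, that a student identical to its teacher can be biased, and that signal which a student fails to capture acts as noise. Their students have fixed features and convex losses. They left open what happens when features are learned and losses are non-convex.

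That question has a form which does not depend on any training procedure. If a larger model improves both bias and variance, the smaller model was inefficient. A fundamental trade-off can only appear on the boundary of the set of all achievable pairs. In this work we compute that boundary, which we call the *frontier*, for a class of teachers that includes the noisy Lipschitz teachers of Ref. [5]. We then ask which networks reach it.

### A. Relation to Previous Work

Exact high-dimensional formulas for bias and variance are available for specific estimators, mainly ridge regression with fixed features [5–8]. They give no constraint on other learners.

Bounds valid for all estimators have a separate history. Low [9] characterized the trade-off for linear functionals in Gaussian white noise. Liu and Brown [10] showed that unbiased estimation can force infinite variance. Derumigny and Schmidt-Hieber [11], motivated by over-parameterization, proved worst-case lower bounds at the level of rates for nonparametric and sparse models. Diskin, Eldar, and Wiesel [12] introduced the prior-averaged objective used below, solved it among linear estimators, and noted its relevance to averaging.

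For the teachers considered here, Barbier *et al.* [13] determined the smallest possible test error. This fixes one tangent line of the frontier. To our knowledge, the frontier itself has not been determined for any nonlinear teacher in this regime.

Several of our tools are established. Noorbaloochi and Meeden [14] used the fact that sampling averages and posterior averages are adjoint. Their product is the operator of the two-component Gibbs sampler [15], and expanding in its powers resembles iterated bootstrap bias correction [16]. Guo and Verdú [17] predicted the reduction of posterior marginals to a scalar channel, and Sáenz and Sur [18] recently proved such a reduction for a class of generalized linear models. We prove the operator version that we need by cavity arguments in the style of Talagrand [19]. Fitting each data point with one ReLU unit is a construction from Ref. [20].

### B. Overview of Approach

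Consider a chain of teachers. Each generates a training set, and its successor is drawn from the resulting posterior. An elementary Hilbert-space argument shows that the frontier is determined by the correlations of this *resampling chain* at all time lags. The Bayes error involves only lag one.

The main task is to solve the chain in high dimensions. We show that its coordinates evolve asymptotically as independent copies of a scalar chain. This gives all the correlations, and it also identifies the optimal learner as a two-layer network. All results are proved, taking as inputs the overlap theorem of Ref. [13] and the Dovbysh–Sudakov representation [21].

### C. Summary of Major Results

- We obtain the exact limiting frontier over all learning algorithms (Theorem 2).
- We find the variance needed to remove the bias entirely. It is infinite for tanh and ReLU teachers with Gaussian weights. For ReLU, the optimal bias decays logarithmically, with an exact constant (Theorem 3).
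- We show that requiring zero training error does not move the frontier (Theorem 4).
- We find the exact number of first-layer neurons needed to reach the frontier, and show that it is infinite for natural weight distributions (Theorem 5).

### D. Organization of Paper

Sections II and III give the setup and definitions. Section IV states the results, Sec. V interprets them, and Sec. VI concludes. The proofs are in the Supplemental Material that follows the references.

## II. THEORETICAL SETUP

### A. Data Distribution (Teacher Model)

The training set $\mathcal D$ consists of $M$ independent pairs $(y_a,x_a)$ with
$$
x\sim\mathcal N(0,I_N/N),\qquad y=y^*(x)+\varepsilon,\qquad y^*(x)=f(x\cdot\beta),\qquad \varepsilon\sim\mathcal N(0,\sigma^2).
$$
We write $X$ for the $M\times N$ matrix of inputs, and assume the following.

1. The weights $\beta_j$ are independent with a common law $P$, which has mean zero, variance one, and finite moments of all orders.
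2. The function $f$ is Lipschitz. Its expansion in orthonormal Hermite polynomials is $f=\sum_{k\ge1}f_kH_k$, with $f_1\neq0$.
3. The noise level satisfies $\sigma>0$.

Gaussian $P$ gives the teacher of Ref. [5], up to units. Limits are taken as $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The letter $Z$ always denotes an independent standard Gaussian.

### B. Learning Algorithms (Student Models)

A *learner* is any measurable rule that turns $\mathcal D$ and an independent random seed $W$ into a function $\hat y$ on $\mathbb R^N$. It may know $P$, $f$, and $\sigma$, and may use unlimited computation.

A learner has *width at most $p$* if every output has the form $\hat y(x)=G(A^Tx)$ with $A\in\mathbb R^{N\times p}$. Both $A$ and the function $G$ may depend arbitrarily on $(\mathcal D,W)$. This covers networks of any depth that read the input through $p$ first-layer neurons.

### C. Order Parameters

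Two scalar problems describe the limit. In the first, $b\sim P$ is observed through
$$
h=rb+\sqrt r\,Z. \tag{1}
$$
In the second,
$$
\omega\sim\mathcal N(0,q),\qquad s=\omega+\sqrt{1-q}\,Z,\qquad y=f(s)+\varepsilon. \tag{2}
$$
Let $\mathcal Z(y,\omega)$ be the density of $y$ given $\omega$.

**Overlap theorem** (Ref. [13], Theorem 2 and Proposition 1). *For almost every $\alpha$, the problem*
$$
\sup_{q\in[0,1]}\ \inf_{r\ge0}\Big\{\mathrm E\ln\!\int e^{b'h-rb'^2/2}P(db')+\alpha\,\mathrm E\ln\mathcal Z(y,\omega)-\frac{rq}{2}\Big\}
$$
*has a unique maximizer $q$. For such $\alpha$, a posterior sample $\beta'$ satisfies $|\beta\cdot\beta'|/N\to q$ in probability.*

We fix such an $\alpha$ and its $q$. From now on,
$$
r=\alpha\,\mathrm E\Big[\mathrm E[U(y,s)\mid y,\omega]^2\Big],\qquad U(y,s)=\frac{(y-f(s))f'(s)}{\sigma^2}, \tag{3}
$$
where $f'$ is set to zero wherever it is undefined. Since $\mathrm E[yU]=f_1\ne0$, we have $r>0$.

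### D. Scalar Spectrum

For the channel (1), define adjoint contractions between the $L^2$ spaces of $h$ and $b$ by
$$
(T\eta)(b)=\mathrm E[\eta(h)\mid b],\qquad (T^*g)(h)=\mathrm E[g(b)\mid h].
$$
Let $K=TT^*$ and $\iota(b)=b$. The *scalar spectrum* $\mu$ is the spectral measure of $\iota$ under $K$. It is the probability measure on $[0,1]$ with moments
$$
\rho_n=\int\lambda^n\,d\mu=\langle\iota,K^n\iota\rangle .
$$
We let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be independent with law $\mu$, and set $\Pi_k=\Lambda_1\cdots\Lambda_k$.

## III. BIAS-VARIANCE DECOMPOSITION

We use the definitions of Ref. [5]. The sampling average $\mathrm E_{\mathcal D}$ runs over the training inputs and noise, with the teacher and seed held fixed:
$$
B=\mathrm E_{\beta,W,x}\big(\mathrm E_{\mathcal D}\hat y(x)-y^*(x)\big)^2,\qquad
V=\mathrm E_{\beta,W,x}\mathrm E_{\mathcal D}\big(\hat y(x)-\mathrm E_{\mathcal D}\hat y(x)\big)^2 .
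$$
The test error is $B+V+\sigma^2$. We write $\|\cdot\|$ for the $L^2$ norm over all random variables, including $x$.

The frontier can be described by either of the functions
$$
B_N^*(v)=\inf\{B:\ V\le v\},\qquad \Phi_N(t)=\inf\,(B+tV),
$$
where the infima run over all learners. The value $\Phi_N(1)$ is the Bayes error in excess of $\sigma^2$.

Other values of $t$ also have a direct meaning. Averaging $L$ copies of a learner trained on independent data sets gives excess error $B+V/L$. The best such ensemble therefore has excess error $\Phi_N(1/L)$.

## IV. RESULTS

### A. General Solution

Let $\mathcal T$ be the sampling average, which maps functions of $(\mathcal D,x)$ to functions of $(\beta,x)$. Its adjoint $\mathcal T^*$ is the posterior average. Then $\mathcal K=\mathcal T\mathcal T^*$ is the transition operator of the resampling chain $\beta^0,\beta^1,\dots$, which is stationary and reversible when started from the prior.

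Let $\nu_N$ be the spectral measure of $y^*$ under $\mathcal K$, so that
$$
\int_0^1\lambda^n\,d\nu_N=\mathrm E\big[f(x\cdot\beta^0)f(x\cdot\beta^n)\big]. \tag{4}
$$
For $t>0$, put
$$
\psi_t(\lambda)=\frac1{\lambda+t(1-\lambda)},\qquad \hat y_t=\mathcal T^*\psi_t(\mathcal K)\,y^* .
$$

**Theorem 1.** *The learner $\hat y_t$ minimizes $B+tV$. It has*
$$
B=\int t^2(1-\lambda)^2\psi_t^2\,d\nu_N,\qquad V=\int\lambda(1-\lambda)\psi_t^2\,d\nu_N,
$$
*so that $\Phi_N(t)=\int t(1-\lambda)\psi_t\,d\nu_N$. Every learner satisfies*
$$
B+tV\ \ge\ \Phi_N(t)+\min(1,t)\,\|\hat y-\hat y_t\|^2. \tag{5}
$$

This reduction holds for any square-integrable teacher and any data distribution, with or without noise.

For example, take $f(s)=s$ and Gaussian $P$. The posterior mean is linear in the labels, and rotation invariance gives $\mathcal K\beta=q_N\beta$ for some scalar $q_N$. When $q_N<1$, the frontier is
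$$
\sqrt B+\sqrt{Vq_N/(1-q_N)}=1. \tag{6}
$$
Without noise and with $M<N$, we have $q_N=M/N$. The values $B=(1-\alpha)^2$ and $V=\alpha(1-\alpha)$ found in Ref. [5] for ridge-less regression lie exactly on this curve.

### B. Nonlinear Teacher

Our main result evaluates the frontier in the limit.

**Theorem 2.** *For every $t>0$,*
$$
\lim_{N\to\infty}\ \inf_{\text{all learners}}(B+tV)\ =\ \Phi(t):=\sum_{k\ge1}f_k^2\ \mathrm E\,\frac{t(1-\Pi_k)}{\Pi_k+t(1-\Pi_k)}. \tag{7}
$$
*The squared bias and variance of the minimizer converge to*
$$
B(t)=\sum_{k\ge1}f_k^2\,\mathrm E\frac{t^2(1-\Pi_k)^2}{[\Pi_k+t(1-\Pi_k)]^2},\qquad
V(t)=\sum_{k\ge1}f_k^2\,\mathrm E\frac{\Pi_k(1-\Pi_k)}{[\Pi_k+t(1-\Pi_k)]^2}. \tag{8}
$$
*For every $v>0$,*
$$
B_N^*(v)\to B^*(v):=\sup_{t>0}\,[\Phi(t)-tv].
$$
*Moreover, $\mathrm E\Lambda=q$. If $P$ is Gaussian or supported on two points, then $\Pi_k=q^k$.*

At $t=1$, Eq. (7) reduces to the Bayes error $\sum_kf_k^2(1-q^k)$ of Ref. [13]. At other values of $t$, it depends on $\mu$ beyond its mean. As $t$ decreases, $B(t)$ strictly falls and $V(t)$ strictly rises.

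### C. The Cost of Small Bias

In the next statement, the limit $N\to\infty$ has already been taken.

**Theorem 3.**

*(a) Suppose the support of $P$ has an accumulation point. Then $B^*(v)=0$ if and only if*
$$
v\ \ge\ V_0:=\sum_{k\ge1}f_k^2\Big[\Big(1+\frac1r\Big)^k-1\Big]. \tag{9}
$$
*The sum is infinite unless $f$ extends to an entire function.*

*(b) For any $P$, the number $\ell=\mathrm E\ln(1/\Lambda)$ is positive and finite. If $\sum_{k>n}f_k^2\sim c\,n^{-\gamma}$ with $c,\gamma>0$, then*
$$
B^*(v)\ \sim\ \Phi(1/v)\ \sim\ c\Big(\frac{\ell}{\ln v}\Big)^{\gamma}\qquad(v\to\infty). \tag{10}
$$
*For the centered ReLU, $\gamma=3/2$ and $c=(18\pi^3)^{-1/2}$.*

### D. Interpolating Networks

**Theorem 4.** *Fix $t,\delta>0$. There are constants $p$ and $c>0$ and a learner such that, for all large $N$:*

1. *the output is a two-layer ReLU network with at most $M+p$ hidden units;*
2. *the training error is zero with probability at least $1-e^{-cN}$;*
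3. *$|B-B(t)|\le\delta$ and $|V-V(t)|\le\delta$.*

*The network can be computed in polynomial time from $\mathcal D$ and any estimate $\hat m$ with $\mathrm E|\hat m-\mathrm E[\beta\mid\mathcal D]|^2=o(N)$.*

Approaching any point of the frontier is therefore no harder than approximating the posterior mean of the weights.

### E. Networks of Bounded Width

**Theorem 5.** *Suppose $f$ is not linear, and let $t>0$ with $t\ne1$. Let $\Phi_{N,p}(t)$ be the infimum of $B+tV$ over learners of width at most $p$.*

*(a) If the support of $\mu$ has at most $p$ points, then $\Phi_{N,p}(t)\to\Phi(t)$.*

*(b) Otherwise, $\liminf_N\Phi_{N,p}(t)>\Phi(t)$.*

*(c) Suppose the support of $P$ has an accumulation point, and $P$ is either compactly supported or has an atom. Then case (b) holds for every $p$.*

Part (c) includes uniform weights and sparse Gauss–Bernoulli weights.

## V. UNDERSTANDING THE BIAS-VARIANCE FRONTIER

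### A. Two sources of bias have different prices

Reference [5] identified two sources of bias. The first is that a training set with $M<N$ leaves some input directions unexplored. For a linear teacher, Eq. (9) shows that this bias can be removed at finite variance for every $\alpha>0$. Different training sets explore different directions, so a learner can compensate on average by amplifying what it sees.

The second source is the nonlinear part of the teacher. It gives both students of Ref. [5] a bias floor $\sum_{k\ge2}f_k^2$. General learners have no such floor, since $B^*(v)\to0$ as $v\to\infty$.

Removing this bias is expensive, however. The variance needed for the Hermite component of degree $k$ grows exponentially in $k$. For a ReLU teacher, every learner of bounded variance is biased, including one with the teacher's own architecture. By Eq. (10), halving the squared bias asymptotically requires raising the variance to the power $2^{2/3}$.

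### B. Every learner sees unlearnable signal as noise

For $f(s)=s$, Eq. (3) gives $r=\alpha/(\sigma^2+1-q)$. Equation (9) becomes
$$
V_0=\frac{\sigma^2+(1-q)}{\alpha}.
$$
The classical Cramér–Rao value is $\sigma^2/\alpha$. The sharp high-dimensional value adds the Bayes error $1-q$ to the label noise. The conversion of signal into noise observed in Ref. [5] thus has a version that holds for every algorithm. The signal that must be converted is the part that no algorithm can learn.

### C. Extra neurons serve two purposes

The $M$ units that memorize the training set in Theorem 4 have a negligible effect on bias and variance. The other units determine the position on the frontier. Lemma 6 below shows that the optimal learner is approximated by
$$
\hat y_t(x)\approx\sum_n c_n\,g_n(m_n\cdot x). \tag{11}
$$
Here $m_n$ is the expected teacher after $n$ further rounds of resampling, $g_n$ is a smoothed copy of $f$, and $\sum_n c_n\lambda^n$ approximates $\psi_t$.

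Since $\psi_1=1$, a single direction suffices to minimize the test error. For $t\neq1$, the weight $\psi_t(\lambda_1\cdots\lambda_k)$ does not factorize, and each point of the scalar spectrum needs its own direction. For a nonlinear teacher with Gauss–Bernoulli weights, the best single model has width one, while the best member of an ensemble of two needs unbounded width.

## VI. CONCLUSIONS

For these teachers, the bias-variance trade-off constrains every algorithm, and Eq. (8) gives its exact form. Feature learning and non-convex optimization cannot cross this curve. Memorization is compatible with approaching any point on it, and width beyond that of the teacher can be necessary to do so.

Our results have three limitations. The limiting formula is proved for single-neuron teachers with isotropic Gaussian inputs and positive noise, although Theorem 1 is general. The optimal networks are constructed, and we do not show that gradient descent finds them. Finally, where the posterior mean is computationally hard to approximate, efficient learners may face a worse frontier, which we have not determined.

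---

# Supplemental Material

We use two elementary facts throughout.

**(N)** Given the data, the teacher and any number of independent posterior samples are independent and identically distributed. This is Bayes' rule.

**(G)** Let $w,w'$ be random vectors independent of $x$. Suppose their Gram matrix, divided by $N$, converges in $L^1$ to a constant matrix $C$. For Lipschitz functions $g,\tilde g$, the expectation $\mathrm E[g(x\cdot w)\tilde g(x\cdot w')]$ converges to the corresponding expectation under $\mathcal N(0,C)$. Indeed, the Gaussian expectation is continuous in the covariance and grows at most linearly in it.

## S1. GENERAL SOLUTION

**Proof of Theorem 1.** We may assume that $B$ and $V$ are finite. It suffices to treat a fixed seed and then average over $W$. We have
$$
B=\|\mathcal T\hat y-y^*\|^2,\qquad V=\|\hat y\|^2-\|\mathcal T\hat y\|^2 .
$$
Therefore
$$
B+tV=\langle\hat y,Q\hat y\rangle-2\langle\hat y,\mathcal T^*y^*\rangle+\|y^*\|^2,\qquad Q=t+(1-t)\mathcal T^*\mathcal T .
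$$
Since $\mathcal T$ is a contraction, $Q\succeq\min(1,t)$. Completing the square gives Eq. (5), with minimizer
$$
Q^{-1}\mathcal T^*y^*=\mathcal T^*\psi_t(\mathcal K)y^*=\hat y_t .
$$
The remaining formulas follow from $\mathcal T\hat y_t=\mathcal K\psi_t(\mathcal K)y^*$, from $\|\hat y_t\|^2=\int\lambda\psi_t^2\,d\nu_N$, and from $1-\lambda\psi_t=t(1-\lambda)\psi_t$. ∎

## S2. SCALAR SPECTRUM

**Lemma 1.**

*(a) We have $\mu(\{0\})=0$, $\rho_1<1$, and $\mathrm E\Lambda^{-1}\le1+1/r$.*

*(b) If the support of $P$ has an accumulation point, then $\mathrm E\Lambda^{-1}=1+1/r$.*

*(c) If, in addition, $P$ is compactly supported or has an atom, then $\mu$ has infinite support.*

*(d) If $P$ is Gaussian or supported on two points, then $\mu$ is a point mass.*

*Proof.* (a) The function $\eta_0(h)=h/r$ satisfies $T\eta_0=\iota$ and $\|\eta_0\|^2=1+1/r$. Let $\tilde\mu$ be its spectral measure under $T^*T$. Since $\rho_n=\langle\eta_0,(T^*T)^{n+1}\eta_0\rangle$, we have $d\mu=\lambda\,d\tilde\mu$. Hence $\mu(\{0\})=0$ and
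$$
\mathrm E\Lambda^{-1}=\tilde\mu((0,1])\le1+1/r,
$$
with equality if $T$ is injective. The posterior in (1) is equivalent to $P$, so its variance is positive. Thus $\rho_1=\|T^*\iota\|^2<1$.

(b) Let $\gamma_r=\mathcal N(0,r)$. By Jensen's inequality, the density of $h$ relative to $\gamma_r$ satisfies
$$
\int e^{bh-rb^2/2}P(db)\ge e^{-r/2}.
$$
Every square-integrable $\eta(h)$ therefore lies in $L^2(\gamma_r)$, and
$$
(T\eta)(b)=e^{-rb^2/2}\int\eta(h)e^{bh}\,d\gamma_r(h)
$$
is entire in $b$. If it vanishes $P$-almost everywhere, it vanishes on the support of $P$, and hence identically. Uniqueness of the Laplace transform gives $\eta=0$. So $T$ is injective.

(c) Suppose $\mu$ has finite support. Then $\iota$ is a finite sum of eigenfunctions of $K$ with positive eigenvalues. Hence $\iota=Kg$ for some $g$ in the range of $K$. By the proof of (b), $g$ has a continuous version and $T^*g=h/r$.

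If $P$ has compact support, then $g$ is bounded on it. So $T^*g$ is bounded, which is a contradiction.

In general, put $\tilde P(db)=e^{-rb^2/2}P(db)$. The identity $T^*g=h/r$ reads
$$
\int g(b)e^{bh}\,d\tilde P=\frac hr\int e^{bh}\,d\tilde P .
$$
Both sides are entire in $h$. Setting $h=i\theta$ shows that the Fourier transform of $\tilde P$ is $O(1/|\theta|)$, and hence square integrable. So $P$ has a density, which excludes an atom.

(d) For Gaussian $P$, we have $K\iota=\frac r{1+r}\iota$. For two-point $P$, the mean-zero functions form a one-dimensional space that $K$ preserves. ∎

## S3. CAVITY DERIVATIONS

Write $\beta=(b,\bar\beta)$ with $b\in\mathbb R^2$, and split $X=(\Xi,\bar X)$ in the same way. For each $b\in\mathbb R^2$, let $\mathbb P_b$ be the law of $(\bar\beta,\mathcal D)$ when the first two weights equal $b$.

We call $\mathbb P_0$ the *reduced model*, and write $\langle\cdot\rangle$ for its posterior average over $\bar\beta$. Under $\mathbb P_0$, the matrix $\Xi$ is independent of $(\bar\beta,\bar X,y)$.

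### A. Sign of the Overlap

**Lemma 2.** *In both the original and the reduced model, the inner product of the teacher and a posterior sample, divided by $N$, converges to $q$ in probability.*

*Proof.* In the original model, let $\beta^{(1)},\beta^{(2)},\dots$ be independent posterior samples. Put $R_{ij}=\beta^{(i)}\cdot\beta^{(j)}/N$. This array is tight, and we consider any subsequential limit in law.

By (N) and the law of large numbers, $(X^Ty)\cdot\beta^{(i)}/N\to\alpha f_1$ for each $i$. Also, $\|X\|_{\rm op}$ and $|y|^2/N$ are bounded by constants with probability tending to one, and then $|X^Ty|^2\le CN$. On this event, Cauchy–Schwarz gives, for any finite real sequence $z$,
$$
\sum_{i,j}z_iz_jR_{ij}\ \ge\ \frac1C\Big(\sum_iz_i\,\frac{(X^Ty)\cdot\beta^{(i)}}N\Big)^2 .
$$
So the limiting array $(R_{ij}-c)$ is positive semidefinite, where $c=\alpha^2f_1^2/C>0$.

The Dovbysh–Sudakov theorem [21] applies to any infinite positive semidefinite random array whose law is invariant under simultaneous permutations of rows and columns. It represents the off-diagonal entries, in law, as $\xi_i\cdot\xi_j$. Here the $\xi_i$ are independent draws from a random probability measure on a separable Hilbert space.

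By the overlap theorem and continuity, almost surely $|c+\xi\cdot\xi'|=q$ for all $\xi,\xi'$ in the support of that measure. Taking $\xi=\xi'$ gives $|\xi|^2=q-c$. Hence
$$
c+\xi\cdot\xi'\ge2c-q>-q,
$$
so every limiting off-diagonal overlap equals $q$.

After rescaling its inputs, the reduced model is the model with $N-2$ features and teacher function $f(\sqrt{1-2/N}\,s)$. Since $f$ is Lipschitz, its joint law of teacher and data has Kullback–Leibler divergence $O(M/N^2)$ from the law with teacher function $f$. The total variation distance therefore tends to zero.

If two joint laws are within $\delta$ in total variation, their posteriors are within $2\delta$ on average. The laws including a posterior sample are then within $3\delta$. This transfers the conclusion to the reduced model. ∎

### B. Removing Two Data Points

In the reduced model, define $u\in\mathbb R^M$ by $u_a=U(y_a,\bar x_a\cdot\bar\beta)$. Let $u'$ be the same vector evaluated at a posterior sample, and let $\bar u=\langle u\rangle$. Put $J=\alpha\,\mathrm E f'(Z)^2/\sigma^2$. Jensen's inequality gives $J\ge r$.

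**Lemma 3.** *Under $\mathbb P_0$, we have $|u|^2/N\to J$ in $L^1$. Each of $u\cdot u'/N$, $u\cdot\bar u/N$, and $|\bar u|^2/N$ converges to $r$ in $L^1$.*

*Proof.* Given $\bar\beta$, the variables $s_a=\bar x_a\cdot\bar\beta$ are independent Gaussians whose variance tends to one in probability. Their law therefore approaches $\mathcal N(0,1)$ in total variation. Moreover, $u_a=\varepsilon_af'(s_a)/\sigma^2$ with $f'$ bounded. This proves the first limit and shows that $|u|^2/N$ is bounded in $L^2$.

It now suffices to show that $u\cdot u'/N\to r$ in probability. Convergence in $L^1$ then follows from the $L^2$ bound, and the other two limits follow by taking conditional expectations.

Approximate $U$ by a bounded continuous function $w$, in $L^2$ of the scalar problem (2). By (N) and Cauchy–Schwarz, it is enough to prove
$$
\frac1M\sum_aw_aw_a'\to c_w:=\mathrm E\big[\mathrm E[w(y,s)\mid y,\omega]^2\big],
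$$
where $w_a,w_a'$ are defined like $u_a,u_a'$. The first two moments of the left side are $\mathrm E\langle w_1\rangle^2$ and $\mathrm E\langle w_1w_2\rangle^2+O(1/M)$.

Let $\langle\cdot\rangle_-$ be the posterior without the first two data points. Let $\phi_a$ be the noise density evaluated at $y_a-f(\bar x_a\cdot\bar\beta)$. Then
$$
\langle w_1w_2\rangle=\frac{\langle w_1w_2\phi_1\phi_2\rangle_-}{\langle\phi_1\phi_2\rangle_-}.
$$
The numerator and denominator are bounded. Each of their mixed moments is the expectation of a bounded continuous function of $\varepsilon_1,\varepsilon_2$ and of
$$
\big(\bar x_a\cdot\bar\beta^{(i)}\big)_{a=1,2;\ 0\le i\le n}.
$$
Here $\bar\beta^{(0)}$ is the teacher, and the other $\bar\beta^{(i)}$ are samples from $\langle\cdot\rangle_-$.

These vectors are independent of $\bar x_1,\bar x_2$, so the array is conditionally Gaussian. By Lemma 2 with $M-2$ data points, it converges in law to $(\omega_a+\sqrt{1-q}\,Z_{ai})$, with all the variables $\omega_a,Z_{ai}$ independent.

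By the method of moments, the numerator and denominator converge jointly in law to $\mathcal Z_1\mathcal Z_2\bar w_1\bar w_2$ and $\mathcal Z_1\mathcal Z_2$. The pairs $(\mathcal Z_a,\bar w_a)$ are independent copies of $(\mathcal Z(y,\omega),\mathrm E[w\mid y,\omega])$.

Since $\mathcal Z_a>0$ and the ratio is bounded, $\mathrm E\langle w_1w_2\rangle^2\to c_w^2$. Replacing $w_2$ by $1$ gives $\mathrm E\langle w_1\rangle^2\to c_w$. ∎

### C. Removing Two Features

**Lemma 4.** *For every $g\in L^2(P\otimes P)$, regarded as a function of $(\beta_1,\beta_2)$,*
$$
\|\mathcal Kg-(K\otimes K)g\|\to0 .
$$
*For $g_1,g_2\in L^2(P)$, the pair $(\mathrm E[g_i(\beta_1)\mid\mathcal D])_{i=1,2}$ converges to $(T^*g_i(h))_{i=1,2}$ in Wasserstein-2 distance.*

*Proof.* All the operators involved are $L^2$ contractions, so we may assume that the functions are bounded. Fix $b\in\mathbb R^2$. For $z\in\mathbb R^M$, put
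$$
e_b(z)=\exp\Big(b\cdot\Xi^Tz-\frac{|b|^2|z|^2}{2N}\Big).
$$
Gaussian integration over $\Xi$ gives
$$
\mathrm E_\Xi\,e_b(z)=1,\qquad \mathrm E_\Xi\,e_b(z)e_b(z')=e^{|b|^2z\cdot z'/N}. \tag{S1}
$$

*Step 1: Linearizing the likelihood.* Let $s=\bar X\bar\beta$. With $f$ acting coordinatewise, put $\varepsilon=y-f(s)$ and $\Delta=f(s+\Xi b)-f(s)$. Then
$$
L_b:=\frac{d\mathbb P_b}{d\mathbb P_0}=\exp\Big(\frac{\varepsilon\cdot\Delta}{\sigma^2}-\frac{|\Delta|^2}{2\sigma^2}\Big).
$$
The function $f$ is Lipschitz and differentiable almost everywhere. The law of $s_a$ converges in total variation, and $(\Xi b)_a$ is an independent Gaussian of variance $|b|^2/N$. Dominated convergence therefore gives
$$
\mathrm E_0\sum_a\big(\Delta_a-f'(s_a)(\Xi b)_a\big)^2\to0 .
$$
Under $\mathbb P_0$, the noise $\varepsilon$ is independent of $(s,\Xi)$. It follows that $\varepsilon\cdot\Delta/\sigma^2-b\cdot\Xi^Tu\to0$ and $|\Delta|^2/\sigma^2\to J|b|^2$ in probability. Thus $\ln L_b-\ln e_b(u)\to0$ in probability.

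Both $L_b$ and $e_b(u)$ have mean one, and both converge in law to a lognormal variable of mean one. They are therefore uniformly integrable, and
$$
\mathrm E_0|L_b-e_b(u)|\to0. \tag{S2}
$$

*Step 2: Integrating out the other weights.* Let $\chi,\chi',\bar\chi$ indicate that $u,u',\bar u$, respectively, have squared norm at most $(J+1)N$. By Eq. (S1),
$$
\mathrm E_0\big(\langle\chi e_b(u)\rangle-\bar\chi e_b(\bar u)\big)^2
=\mathrm E_0\Big[\chi\chi'e^{|b|^2u\cdot u'/N}-2\chi\bar\chi e^{|b|^2u\cdot\bar u/N}+\bar\chi e^{|b|^2|\bar u|^2/N}\Big].
$$
This tends to zero by Lemma 3 and bounded convergence. Removing the indicators costs at most $\mathbb P_0(\chi=0)+\mathbb P_0(\bar\chi=0)\to0$ in $L^1$. Together with Eq. (S2), this gives
$$
\mathrm E_0\big|\langle L_b\rangle-e_b(\bar u)\big|\to0. \tag{S3}
$$

The left side of Eq. (S3) is at most $2$, so we may integrate it over $b$. In the original model, Bayes' rule reads
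$$
\mathrm E[g\mid\mathcal D]=\frac{\int g(b')\langle L_{b'}\rangle\,P^{\otimes2}(db')}{\int\langle L_{b'}\rangle\,P^{\otimes2}(db')}.
$$
Define the cavity field $\hat h=\Xi^T\bar u\in\mathbb R^2$. It is tight under $\mathbb P_0$, and $|\bar u|^2/N\to r>0$. The map
$$
(h,\tau)\mapsto\int g(b')e^{b'\cdot h-\tau|b'|^2/2}P^{\otimes2}(db')
$$
is continuous for $\tau>0$, and it is positive when $g=1$. Hence
$$
\mathrm E[g\mid\mathcal D]-\eta(\hat h)\to0,\qquad \eta:=(T^*\otimes T^*)g, \tag{S4}
$$
in $\mathbb P_0$-probability. Since $L_b$ is uniformly integrable, Eq. (S4) also holds in $\mathbb P_b$-probability.

*Step 3: The law of the cavity field.* Let $\tilde{\mathbb P}_b=e_b(u)\,\mathbb P_0$. Under this law, $(\bar\beta,\bar X,y)$ is distributed as under $\mathbb P_0$. Given these variables, the mean of $\Xi$ is shifted to $ub^T/N$, so
$$
\hat h\sim\mathcal N\Big(\frac{u\cdot\bar u}N\,b,\ \frac{|\bar u|^2}NI_2\Big).
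$$
By Lemma 3, this conditional law approaches $\mathcal N(rb,rI_2)$ in total variation, in probability. Therefore
$$
\tilde{\mathrm E}_b[\eta(\hat h)\mid\bar\beta]\to((K\otimes K)g)(b)\quad\text{in }L^1 .
$$
The laws $\mathbb P_b$ and $\tilde{\mathbb P}_b$ have the same marginal for $\bar\beta$. By Eq. (S2), their total variation distance tends to zero. So the same limit holds under $\mathbb P_b$.

Combining this with Eq. (S4), we obtain
$$
(\mathcal Kg)(b,\bar\beta)=\mathrm E_b\big[\mathrm E[g\mid\mathcal D]\ \big|\ \bar\beta\big]\to((K\otimes K)g)(b)
$$
in $L^1(\bar\beta)$ for each $b$. Integrating over $b$ and using boundedness proves the first claim.

Step 3 also shows that $\hat h_1$ converges in law to the field $h$ of Eq. (1). The second claim then follows from Eq. (S4). ∎

### D. Solution of the Resampling Chain

**Lemma 5.** *For each fixed $n$, we have $\beta^0\cdot\beta^n/N\to\rho_n$ in $L^2$.*

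*Proof.* Write $K_2=K\otimes K$. Since $\mathcal K$ is a contraction, Lemma 4 gives
$$
\|\mathcal K^ng-K_2^ng\|\le\sum_{i<n}\|(\mathcal K-K_2)K_2^ig\|\to0 .
$$
Apply this to $g=\beta_1$ and $g=\beta_1\beta_2$. By symmetry among the coordinates and the finite fourth moment of $P$,
$$
\mathrm E\frac{\beta^0\cdot\beta^n}N=\mathrm E[\beta_1\,\mathcal K^n\beta_1]\to\rho_n,
$$
$$
\mathrm E\Big(\frac{\beta^0\cdot\beta^n}N\Big)^2=\mathrm E[\beta_1\beta_2\,\mathcal K^n(\beta_1\beta_2)]+O(1/N)\to\rho_n^2 .
$$
∎

**Proof of Theorem 2.** By Eq. (4), Lemma 5, and (G),
$$
\int\lambda^n\,d\nu_N\to\sum_kf_k^2\rho_n^k=\sum_kf_k^2\,\mathrm E\,\Pi_k^n .
$$
Thus $\nu_N$ converges weakly on $[0,1]$ to $\nu=\sum_kf_k^2\,\mathrm{Law}(\Pi_k)$. The integrands in Theorem 1 are continuous, so Eqs. (7) and (8) follow.

Lemmas 2 and 5 give $\rho_1=q$. Lemma 1(d) then gives the two special cases.

Both $B$ and $V$ are convex in the learner, and the zero learner has $V=0$. So $B_N^*$ is finite, convex, and nonincreasing. For $v>0$, it equals the supremum of its supporting lines:
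$$
B_N^*(v)=\sup_{t\ge0}\,[\Phi_N(t)-tv].
$$
Since $0\le\Phi_N\le\|y^*\|^2\le C$, only $t\le C/v$ matters. By Lemma 1(a), $\nu(\{0\})=0$, so $\Phi$ extends continuously by $\Phi(0)=0$. The functions $\Phi_N$ are nonnegative and nondecreasing, and they converge to $\Phi$ at every $t>0$. They therefore converge uniformly on $[0,C/v]$, which proves $B_N^*(v)\to B^*(v)$. ∎

## S4. THE COST OF SMALL BIAS

**Proof of Theorem 3.** (a) By monotone convergence and Lemma 1(b), as $t\downarrow0$,
$$
\frac{\Phi(t)}t\ \uparrow\ \sum_kf_k^2\big(\mathrm E\,\Pi_k^{-1}-1\big)=V_0 .
$$
So $\Phi(t)-tv>0$ for some $t$ exactly when $v<V_0$.

If $V_0<\infty$, put $\kappa=r/(1+r)$. Then $g=\sum_kf_k\kappa^{-k/2}H_k$ is square integrable, and
$$
f(s)=\mathrm E\,g(\sqrt\kappa\,s+\sqrt{1-\kappa}\,Z).
$$
Writing this as an integral of $g$ against a Gaussian kernel shows that it is entire in $s$.

(b) Lemma 1(a) gives $0<\ell<\infty$. The function $\theta_t(\lambda)=t(1-\lambda)\psi_t(\lambda)$ decreases in $\lambda$ and is at most $\min(1,t/\lambda)$. It tends to one when $t\to0$ and $\lambda/t\to0$.

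Fix $\delta\in(0,1)$, and let $k_\pm=\lfloor(1\pm\delta)\ln(1/t)/\ell\rfloor$. For $k\le k_-$,
$$
\mathrm E\,\theta_t(\Pi_k)\le t^{\delta/2}+\Pr\big(\Pi_{k_-}<t^{1-\delta/2}\big)=O(t^{c'})
$$
for some $c'>0$. The last step is Chernoff's bound, which applies because $\mathrm E\Lambda^{-1}<\infty$.

For $k>k_+$, we have $\Pi_k/t\le\Pi_{k_+}/t\to0$ in probability by the law of large numbers. So $\mathrm E\,\theta_t(\Pi_k)\to1$, uniformly in such $k$. Hence
$$
(1-o(1))\sum_{k>k_+}f_k^2\ \le\ \Phi(t)\ \le\ \sum_{k>k_-}f_k^2+O(t^{c'}).
$$
Letting $\delta\to0$ gives $\Phi(t)\sim c\,(\ell/\ln(1/t))^\gamma$.

Since $\Phi$ is bounded and increasing, for large $v$ we have
$$
\Phi(v^{-1-\delta})-v^{-\delta}\le B^*(v)\le\Phi(v^{-1+\delta}).
$$
Letting $\delta\to0$ again proves Eq. (10).

For ReLU, the odd coefficients beyond the first vanish. For even $k\ge2$,
$$
f_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\sim(2\pi^3)^{-1/2}k^{-5/2}.
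$$
Summing over even $k>n$ gives $(18\pi^3)^{-1/2}n^{-3/2}$ asymptotically. ∎

## S5. OPTIMAL NETWORKS

### A. Form of the Optimal Learner

Given $\mathcal D$, draw a posterior sample and apply $n$ steps of the resampling chain with fresh data. Call the result $\vartheta_n$, and define
$$
m_n=\mathrm E[\vartheta_n\mid\mathcal D],\qquad g_n(s)=\mathrm E\,f\big(s+\sqrt{1-\rho_{2n+1}}\,Z\big).
$$

**Lemma 6.** *For fixed $n,n'$, we have $m_n\cdot m_{n'}/N\to\rho_{n+n'+1}$ in $L^2$. If a polynomial $\sum_nc_n\lambda^n$ is uniformly within $\delta$ of $\psi_t$ on $[0,1]$, then*
$$
\limsup_{N}\Big\|\hat y_t-\sum_nc_n\,g_n(m_n\cdot x)\Big\|\le\delta\,\big(\mathrm Ef(Z)^2\big)^{1/2}. \tag{S5}
$$

*Proof.* Construct $\vartheta_n$ and $\vartheta'_{n'}$ independently given $\mathcal D$. By (N), their two initial posterior samples are one step apart in the resampling chain. By reversibility, $\vartheta_n$ and $\vartheta'_{n'}$ are then $n+n'+1$ steps apart.

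Lemma 5 gives $\vartheta_n\cdot\vartheta'_{n'}/N\to\rho_{n+n'+1}$ in $L^2$. Taking conditional expectations gives the same limit for $\vartheta_n\cdot m_{n'}/N$ and $m_n\cdot m_{n'}/N$.

Next, $\mathcal T^*\mathcal K^ny^*=\mathrm E[f(x\cdot\vartheta_n)\mid\mathcal D,x]$. Its squared distance from $g_n(m_n\cdot x)$ is
$$
\mathrm E[f(x\cdot\vartheta_n)f(x\cdot\vartheta_n')]-2\,\mathrm E[f(x\cdot\vartheta_n)g_n(x\cdot m_n)]+\mathrm E[g_n(x\cdot m_n)^2].
$$
By (G), each of the three expectations tends to $\mathrm E\,g_n(\sqrt{\rho_{2n+1}}\,Z)^2$. So the distance tends to zero.

Finally, the spectral theorem gives $\|\hat y_t-\sum_nc_n\mathcal T^*\mathcal K^ny^*\|\le\delta\|y^*\|$. ∎

### B. Interpolating Networks

**Proof of Theorem 4.** Both $\sqrt B$ and $\sqrt V$ are 1-Lipschitz in $\|\cdot\|$. It therefore suffices to approximate $\hat y_t$ to any fixed accuracy. By the Weierstrass theorem and Eq. (S5), we may start from a finite sum $\sum_nc_ng_n(m_n\cdot x)$.

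*Weights.* Note that $m_0=\mathrm E[\beta\mid\mathcal D]$. By the proof of Lemma 5, the first coordinate of $m_n$ equals $\mathrm E[(K^n\iota)(\beta_1)\mid\mathcal D]$ up to $o(1)$ in $L^2$. By Lemma 4, the first coordinates of $(m_0,m_n)$ converge in Wasserstein-2 distance to
$$
\big(T^*\iota(h),\ T^*K^n\iota(h)\big).
$$
The function $T^*\iota$ is strictly increasing, since its derivative is the posterior variance. So the second entry is a square-integrable function of the first. Approximate that function in $L^2$ by a bounded continuous function $\zeta_n$ with finitely many linear pieces.

Apply $\zeta_n$ coordinatewise. By symmetry among the coordinates and the Lipschitz property of $\zeta_n$, the quantity $\limsup_N\mathrm E|m_n-\zeta_n(\hat m)|^2/N$ can be made arbitrarily small. Since $g_n$ is Lipschitz, we may replace $m_n$ by $\zeta_n(\hat m)$.

*Activations.* Given $\hat m$, each $\zeta_n(\hat m)\cdot x$ is a centered Gaussian with uniformly bounded variance. We may therefore replace $g_n$ by a piecewise linear interpolant that is constant outside a large interval. The result is a uniformly bounded ReLU network $\hat y_{\rm s}$ whose number of units $p$ does not depend on $N$.

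*Memorization.* By Gaussian concentration, with probability at least $1-e^{-cN}$ we have $3/4\le|x_a|^2\le2$ for all $a$, and $x_a\cdot x_{a'}\le1/2$ for all $a\ne a'$. On this event, output
$$
\hat y(x)=\hat y_{\rm s}(x)+\sum_{a=1}^M\frac{y_a-\hat y_{\rm s}(x_a)}{|x_a|^2-1/2}\,\big(x_a\cdot x-\tfrac12\big)_+ .
$$
Otherwise, output $\hat y_{\rm s}$.

Among the training points, unit $a$ is active only at $x_a$, so $\hat y(x_a)=y_a$. At a fresh input, $x_a\cdot x$ is a centered Gaussian with variance at most $2/N$. Each added unit thus has exponentially small $L^2$ norm. The coefficients have bounded second moments, so $\|\hat y-\hat y_{\rm s}\|\to0$.

Given $\hat m$, every step takes polynomial time. ∎

### C. Networks of Bounded Width

**Proof of Theorem 5.** (a) On the support of $\mu$, each power $\lambda^n$ agrees with a polynomial $\sum_{i<p}d_i\lambda^i$. By Lemma 6,
$$
\frac1N\,\mathrm E\Big|m_n-\sum_{i<p}d_im_i\Big|^2\to\int\lambda\Big(\lambda^n-\sum_{i<p}d_i\lambda^i\Big)^2d\mu=0 .
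$$
So all the weights in Eq. (S5) may be taken in the span of $m_0,\dots,m_{p-1}$. The resulting learners have width at most $p$.

(b) We construct a matrix that is singular for every learner of width at most $p$, but uniformly nonsingular for $\hat y_t$.

Choose $k\ge2$ with $f_k\ne0$. Identify the degree-$k$ Hermite component of a function $F$ isometrically with a symmetric tensor $A_k(F)$. Under this identification, $H_k(\sqrt N\,\theta\cdot x)$ corresponds to $\theta^{\otimes k}$ for each unit vector $\theta$. Put $e_n=m_n/\sqrt N$, and define
$$
\Gamma(F)_{ij}=\big\langle A_k(F),\ e_i\otimes e_j^{\otimes(k-1)}\big\rangle,\qquad 0\le i,j\le p .
$$

Suppose $F$ depends only on the projection of $x$ onto a subspace $E$ of dimension at most $p$. Then $A_k(F)\in E^{\otimes k}$. Some nontrivial combination of $e_0,\dots,e_p$ is orthogonal to $E$, so $\Gamma(F)$ is singular.

Since $|e_n|^2\to\rho_{2n+1}<1$, the vectors $e_0,\dots,e_p$ have norm at most one with probability tending to one. On that event, for all $F$ and $\tilde F$,
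$$
\|\Gamma(F)-\Gamma(\tilde F)\|_{\rm op}\le(p+1)\,\|F-\tilde F\|_{L^2(x)}. \tag{S6}
$$

We now compute $\Gamma(\hat y_t)$. The Hermite expansion of $g_n$ is
$$
g_n(\sqrt{\rho_{2n+1}}\,z)=\sum_lf_l\,\rho_{2n+1}^{l/2}H_l(z).
$$
So the tensor of $g_n(m_n\cdot x)$ is $(f_k+o(1))\,e_n^{\otimes k}$, with $o(1)$ in probability. Its matrix $\Gamma$ therefore converges to
$$
f_k\,\rho_{n+i+1}\,\rho_{n+j+1}^{k-1}=f_k\,\mathrm E\big[(\Lambda\Pi)^n\Lambda^{i+1}\Pi^{j+1}\big],
$$
where $\Pi=\Pi_{k-1}$ is independent of $\Lambda$. Using Eqs. (S5) and (S6) with $\delta\to0$, we obtain
$$
\Gamma(\hat y_t)_{ij}\to\Gamma^\infty_{ij}:=f_k\,\mathrm E\big[\Lambda^{i+1}\,\psi_t(\Lambda\Pi)\,\Pi^{j+1}\big]
$$
in probability.

To show that $\Gamma^\infty$ is invertible, write $\psi_t(\lambda)=1/[t(1-\tau\lambda)]$ with $\tau=1-1/t$. Note that $\tau\ne0$ and $\tau<1$. Take independent copies $\Lambda^{(0)},\dots,\Lambda^{(p)}$ and $\Pi^{(0)},\dots,\Pi^{(p)}$, and let $\mathcal V$ denote the Vandermonde determinant. Cauchy's determinant formula gives
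$$
\det\Big[\frac1{1-\tau\Lambda^{(l)}\Pi^{(l')}}\Big]_{l,l'}=\frac{\tau^{p(p+1)/2}\,\mathcal V(\Lambda)\mathcal V(\Pi)}{\prod_{l,l'}(1-\tau\Lambda^{(l)}\Pi^{(l')})}.
$$
Applying the integral form of the Cauchy–Binet identity in each variable yields
$$
\det\Gamma^\infty=\frac{(f_k/t)^{p+1}\,\tau^{p(p+1)/2}}{((p+1)!)^2}\ \mathrm E\left[\frac{\mathcal V(\Lambda)^2\,\mathcal V(\Pi)^2\prod_l\Lambda^{(l)}\Pi^{(l)}}{\prod_{l,l'}(1-\tau\Lambda^{(l)}\Pi^{(l')})}\right].
$$
The integrand is nonnegative, and $\Lambda,\Pi>0$ almost surely. The support of $\mu$ has more than $p$ points. So does the support of $\Pi$, since it contains $\lambda^{k-1}$ for every $\lambda$ in the support of $\mu$. Both Vandermonde determinants are therefore nonzero with positive probability, and $\det\Gamma^\infty\ne0$.

Let $s_{\min}>0$ be the smallest singular value of $\Gamma^\infty$. By Eq. (S6), with probability tending to one, every function of width at most $p$ lies at $L^2(x)$ distance at least $s_{\min}/(2p+2)$ from $\hat y_t$. This event does not depend on the learner. Equation (5) now gives
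$$
\liminf_N\Phi_{N,p}(t)\ \ge\ \Phi(t)+\frac{\min(1,t)\,s_{\min}^2}{4(p+1)^2}\ >\ \Phi(t).
$$

(c) This follows from part (b) and Lemma 1(c). ∎
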